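\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\base}{\texttt{Imitate}}
\newcommand{\alg}{\texttt{Ada-Imitate}}
\newcommand{\Sc}{S_{\mathrm{C}}}
\newcommand{\Ssig}{S_{\mathrm{sig}}}
\newcommand{\Sapx}{S_{\mathrm{apx}}}
\allowdisplaybreaks

\title{\bfseries Near-Optimal Dynamic Regret for Non-Stationary Dueling Bandits\\
with an Unknown Number of Winner Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

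\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed dueling bandits in which an oblivious adversary chooses a preference matrix for each of $T$ rounds. Against a benchmark with $S$ constant pieces, Saha and Gupta obtained dynamic regret $\tO(\sqrt{SKT})$ when $S$ is known and $\tO(S\sqrt{KT})$ when it is not. For the benchmark of Condorcet winners with unknown $S$, later work obtained $\tO(K\sqrt{ST})$, and reached $\tO(\sqrt{SKT})$ only under transitivity assumptions. We close this gap. One efficient algorithm, given only $K$, $T$ and a confidence level, has Condorcet dynamic regret $\tO(\sqrt{SKT})$ with high probability for every $S$. It needs no transitivity, and the preferences may change arbitrarily between switches of the winner. The rate is minimax optimal up to logarithmic factors. More generally, the bound holds against any benchmark made of $S$ pieces on which its arm is not significantly beaten, even if no round has a Condorcet winner. The algorithm keeps populations of arms that duel along random matchings, with losers imitating winners. The analysis bounds the sum of the \emph{squared} regrets of the members of a population.
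\end{abstract}

\section{Introduction}

In a dueling bandit problem \cite{Yue12}, a learner repeatedly picks two of $K$ arms and sees which of them won a noisy comparison. The model suits search and recommendation, where users reveal preferences more readily than scores. Preferences in these applications change over time. Saha and Gupta \cite{SG22} therefore introduced \emph{dynamic regret} for dueling bandits, which compares the learner with a time-varying benchmark.

Their main theorem \cite[Thm.~4.1]{SG22} gives regret $\tO(\sqrt{SKT})$ against a benchmark with $S$ constant pieces, provided that the algorithm is tuned with $S$. Otherwise the guarantee is $\tO(S\sqrt{KT})$. Subsequent work on removing the tuning has concentrated on the sequence of \emph{Condorcet winners}, the arms that beat all others in their round. Kleine Buening and Saha \cite{BS23} obtained $\tO(K\sqrt{ST})$ for this benchmark with $S$ unknown. This is a factor $\sqrt K$ above the lower bound, and both \cite{BS23} and \cite{SA24} leave the following open.

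\medskip\noindent
\textbf{Q.1:} \emph{Can a changing Condorcet winner be tracked with regret $\tO(\sqrt{SKT})$ when $S$ is unknown?}
\medskip

Suk and Agarwal \cite{SA23} showed that it can if every matrix satisfies strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). In that case it even suffices to count the \emph{significant} switches. They also showed that significant switches cannot be tracked under the Condorcet assumption alone. This led them to ask a second question \cite[Sec.~1]{SA24}.

\medskip\noindent
\textbf{Q.2:} \emph{Without transitivity, does the same rate hold for a smaller count that ignores harmless switches?}
\medskip

We answer both questions affirmatively.

\paragraph{Problem definition (informal).}
The preference matrices are arbitrary and fixed in advance. A benchmark has $S$ \emph{phases} if the horizon splits into $S$ intervals, on each of which the benchmark is one arm that no other arm beats significantly. We want small regret against such a benchmark, with no information about its phases.

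\paragraph{Contributions.}
\begin{itemize}
\item We give a base algorithm, \base, built from populations of $K$ arms. We bound the sum of the squared regrets of the members of each population (Lem.~\ref{lem:energy}, Sec.~\ref{sec:base}). This estimate is the main new tool.
\item Our main result is that \alg, which restarts \base, has regret $O(\sqrt{SKT}\ln^5(KT/\delta))$ with probability $1-\delta$ against any benchmark with $S$ phases, without knowing $S$ (Thm.~\ref{thm:main}, Sec.~\ref{sec:dynamic}). This answers Q.1. The rate matches the known lower bound up to logarithms (Sec.~\ref{sec:lower}).
\item We answer Q.2 with a count $S_\star$ that never exceeds the number of Condorcet phases (Thm.~\ref{thm:cw}). The resulting bound implies every adaptive rate in Table~\ref{tab}, and removes the extra assumption from the rate of \cite{SA24}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
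\toprule
Reference & Assumption & Adaptive & Condorcet regret, up to logarithms\\
\midrule
\cite{SG22} & Condorcet winner & no & $\sqrt{\Sc KT}$\\
\cite{SG22} & Condorcet winner & yes & $\Sc\sqrt{KT}$\\
\cite{BS23} & Condorcet winner & yes & $K\sqrt{\Sc T}$\\
\cite{SA23} & SST and STI & yes & $\sqrt{\Ssig KT}$\\
\cite{SA24} & general identifiability & yes & $\Sapx^{1/3}K^{2/3}T^{2/3}$\\
Thm.~\ref{thm:cw} & Condorcet winner & yes & $\sqrt{S_\star KT}\le\sqrt{\Sc KT}$\\
\bottomrule
\end{tabular}
\caption{Bounds in terms of switches. The counts are defined in Sec.~\ref{sec:prob} and~\ref{sec:cw}.}
\label{tab}
\end{table}

\subsection{Related Works}

For multi-armed bandits with known $S$, EXP3.S has switching regret $\tO(\sqrt{SKT})$ \cite{Auer02}. In stochastic environments, knowledge of $S$ can be replaced by randomly scheduled re-exploration at many time scales \cite{AGO19,CLLW19}, even when only changes of the best arm are counted \cite{AGL23,SK22}. Zhang \cite{Zhang26} recently obtained the same rate for arbitrary oblivious losses. It is unattainable against an adaptive adversary \cite{MZ21}.

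For dueling bandits, \cite{SG22} lets two copies of EXP3.S spar with each other. Each copy then faces an adaptive opponent, so the algorithm of \cite{Zhang26} cannot simply be substituted. Kolpaczki, Bengs and H\"ullermeier \cite{KBH22} study piecewise stationary preferences. The works closest to ours are \cite{BS23,SA23,SA24}, all based on elimination. The algorithm of \cite{BS23} samples all $K^2$ pairs, which costs the extra $\sqrt K$. That of \cite{SA23} compares arms with a single candidate, and needs SST and STI to relate the candidate to the winner. That of \cite{SA24} assumes that the winner is a best response to every arm (general identifiability).

We borrow several ideas. Restarting once the data prove a change, and discarding an arm that loses over an interval, come from \cite{AGO19,SK22,BS23}. Giving each dyadic interval a subroutine of heavy-tailed random intensity follows Zhang \cite{Zhang26}, who randomizes learning rates. Our replacement rule mixes the voter model \cite{HL75} with Fleming--Viot resampling \cite{BHM00}. To our knowledge, the matched populations, the bound on squared regrets and its use in Lem.~\ref{lem:charge} are new.

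\section{Problem Formulation}\label{sec:prob}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. An interval is a set of consecutive rounds. The letter $C$ denotes a universal constant that may change from line to line. Throughout, $K,T\ge2$, $\delta\in(0,1)$, and
\[
\lambda=\lceil 20\ln(KT/\delta)\rceil .
\]

\noindent\textbf{Setting.} Matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ with $P_t(a,b)+P_t(b,a)=1$ are fixed before play. In round $t$ the learner picks arms $k_{+1,t}$ and $k_{-1,t}$, possibly equal, and observes $o_t\sim\mathrm{Ber}(P_t(k_{+1,t},k_{-1,t}))$. Put $A_t(a,b)=P_t(a,b)-\frac12$, and $A_J(a,b)=\sum_{t\in J}A_t(a,b)$ for an interval $J$.

\medskip\noindent\textbf{Measures of Non-Stationarity.} Arm $j$ is \emph{unbeaten} on an interval $I$ if
\begin{equation}\label{eq:unbeaten}
A_J(b,j)\le 2\sqrt{K|J|}\qquad\text{for every arm $b$ and every interval }J\subseteq I.
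\end{equation}
A benchmark $j^T=(j_1,\dots,j_T)$ \emph{has $S$ phases} if $[T]$ can be split into $S$ intervals, on each of which $j_t$ is one fixed unbeaten arm. Every benchmark has at most $T$ phases.

A Condorcet winner of round $t$ is an arm $a_t^*$ with $A_t(a_t^*,b)\ge0$ for all $b$. A sequence of Condorcet winners has
\[
\Sc=1+|\{t<T:a^*_{t+1}\ne a^*_t\}|
\]
phases, however the rest of the matrix moves. Condition \eqref{eq:unbeaten} is weaker. For example, let $A_t=A+(-1)^tN$ on $I$, where $A$ has a Condorcet winner $j$ and entries smaller than $1/4$ in absolute value, and $N$ is a cycle through $K\ge3$ arms with margins $1/4$. Then $j$ is unbeaten on $I$, although no round has a Condorcet winner.

\medskip\noindent\textbf{Objective (Dynamic Regret).} As in \cite{SG22}, the regret against a fixed benchmark $j^T$ is
\[
\DR_T(j^T)=\sum_{t=1}^T r_t,\qquad r_t=\tfrac12\big(A_t(j_t,k_{+1,t})+A_t(j_t,k_{-1,t})\big).
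\]
In the analysis we set $A_t=0$ and $j_t=j_T$ for $T<t\le 2T$. This extends the last phase, adds no regret, and lets the last call of the base algorithm run to its end.

\section{\base{} and Regret Within a Phase}\label{sec:base}

This section presents the base algorithm and studies it on an interval that has an unbeaten arm.

\subsection{\base{} Algorithm}

Algorithm~\ref{alg:base} runs on a \emph{block} $B$ of $n\le T$ rounds, where $n$ is a power of two. It may stop early and report failure. The \emph{dyadic intervals} are $B$ and the intervals obtained from it by repeated halving. Those of length $2^\ell$ have \emph{level} $\ell$. There are at most $\lambda$ levels.

\paragraph{Pools.} Each dyadic interval $H$ has a \emph{pool}, also called $H$, which exists during $H$. A pool is an array $x_H$ of $K$ \emph{slots}, indexed modulo $K$, that initially holds each arm once. On creation the pool draws an independent $U_H$ with $\Pr(U_H=2^{-m})=2^{-m-1}$ for $m=0,1,\dots$, and receives the \emph{weight}
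\begin{equation}\label{eq:weight}
\rho_H=\min\Big\{1,\frac{|H|}{nU_H^2}\Big\}.
\end{equation}
Thus $\rho_H$ is a power of two in $[1/n,1]$, and $\rho_B=1$. A pool is \emph{active} until it is retired.

\paragraph{Tests.} A \emph{test} is a triple $(H,Q,J)$ of dyadic intervals with $J\subseteq Q\subseteq H$, equality allowed. During the \emph{window} $J$, slot $i$ of pool $H$ is challenged by slot $i+\sigma$ of pool $Q$. The \emph{shift} $\sigma$ is uniform modulo $K$ and independent for each test. The test has one counter $Z_i$ per slot, initially zero. Each counter is updated in a given round of $J$ with probability
\[
q=\frac{\min\{\rho_H,\rho_Q\}}{K\lambda^3}.
\]
After the last duel of $J$, the test is \emph{closed} in two steps.
\begin{enumerate}
\item Slot $i$ is \emph{eligible} if neither slot $i$ of $H$ nor slot $i+\sigma$ of $Q$ has been overwritten since the first duel of $J$. It is \emph{defeated} if it is eligible, $q|J|\ge\lambda$, and $Z_i\ge5\sqrt{\lambda q|J|}$. Record each defeated slot $i$ together with its \emph{winner} $x_Q(i+\sigma)$.
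\item Overwrite the defeated slots of $H$ one at a time, tossing a fair coin for each. On heads, write the winner. On tails, write the arm currently in a uniformly random slot of $H$. This counts as an overwrite even if the arm does not change.
\end{enumerate}

\begin{algorithm}[t]
\caption{$\base(n)$}\label{alg:base}
\begin{algorithmic}[1]
\FOR{each round $t$ of the block $B$}
\STATE Create the pools that start at $t$, longest first. Open the tests whose window starts at $t$.
\STATE Draw the \emph{label}: $\ell_1,\ell_2,\ell_3\in\{0,\dots,\lambda-1\}$, $v\in[0,1]$ and a slot $i$, uniformly and independently.
\STATE Let $H,Q,J$ be the dyadic intervals of levels $\ell_1,\ell_2,\ell_3$ containing $t$ (undefined if the level exceeds $\log_2n$). Let $\sigma$ be the shift of $(H,Q,J)$ if this is a test, and $0$ otherwise.
\STATE Let $H'=H$ if $H$ is defined and active and $v\le\rho_H$, and $H'=B$ otherwise. Define $Q'$ from $Q$ in the same way.
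\STATE Play $k_{+1,t}=x_{Q'}(i+\sigma)$ and $k_{-1,t}=x_{H'}(i)$, and observe $o_t$.
\STATE If $(H,Q,J)$ is a test and $v\le\min\{\rho_H,\rho_Q\}$, add $o_t-\frac12$ to its counter $Z_i$.
\STATE In a fixed order, close each test whose window ends at $t$ and whose pools are both active.
\STATE Retire each pool that has had more than $8K\lambda$ overwrites. If $B$ is retired, return \emph{failure}.
\ENDFOR
\STATE Return \emph{success}.
\end{algorithmic}
\end{algorithm}

A test watches only $K$ pairs, so it detects a cumulative margin of order $\sqrt{K|J|}$ at full weight, up to logarithms. The price is that an arm held in one slot meets only one opponent per window. Imitation makes up for this, since every win can give the winner another slot. At most $\lambda$ pools and $\lambda^3$ tests exist at once, so the memory and the time per round are $O(K\lambda^3)$.

\subsection{Analysis: Guarantees Within a Phase}\label{sec:within}

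We first separate the sampling noise from the evolution of the pools. Draw in advance, independently for each $t\le2T$, the label of round $t$ and an outcome $o_t(c,b)\sim\mathrm{Ber}(P_t(c,b))$ for each pair of arms. Call this the \emph{tape}.

\begin{lemma}\label{lem:tape}
There is a set of \emph{accurate} tapes, of probability at least $1-8\lambda^4K^3T^2e^{-\lambda}$, on which the following holds whenever a test $(H,Q,J)$ is closed. If an eligible slot holds $b$ and its challenger holds $c$, then
\begin{enumerate}
\item[(a)] the slot is not defeated if $A_J(c,b)\le2\sqrt{K|J|}$;
\item[(b)] the slot is defeated if $A_J(c,b)\ge7\sqrt{\lambda|J|/q}$.
\end{enumerate}
\end{lemma}

Before a test is closed, its shift affects only the duels whose label selects that test. The outcomes of these duels enter no other test's counters. The shift therefore has no effect on the pools until the closing. At that point the counter of an eligible slot is determined by the tape, the weights and the two arms. So, given the tape, we may generate the evolution of the pools by \emph{drawing each shift when its test is closed}.

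In Lemmas~\ref{lem:persist}, \ref{lem:energy}, \ref{lem:charge} and \ref{lem:block}, an accurate tape is fixed and probabilities refer to this process. Its \emph{history} is the sequence of draws made so far: the variables $U_H$, the shifts, the coins and the resampled slots.

\begin{lemma}\label{lem:persist}
Suppose some arm is unbeaten on an initial segment $E$ of a dyadic interval $H$. Given the history just after pool $H$ is created, the probability that $H$ is retired in a round of $E$ is at most $e^{-\lambda}$.
\end{lemma}

A \emph{token} is one stay of an arm in a slot, from one write to the next. A slot is overwritten at most once per round. Hence a pool has at most $K+8K\lambda+K\le M:=10K\lambda$ tokens in total.

Let $I\subseteq H$ be dyadic and let $j$ be unbeaten on $I$. The \emph{lifetime in $I$} of a token $\theta$ of $H$ is the interval $E_\theta$ of rounds of $I$ in which the block is still running, $H$ is active, and $\theta$ is in place at the time of the duel. Writing $b_\theta$ for the arm of $\theta$, define the regret of the token and of the pool by
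\[
G_I(\theta)=A_{E_\theta}(j,b_\theta),\qquad R_I(H)=\frac1K\sum_\theta G_I(\theta).
\]
The next lemma holds even if $H$ has lost all its copies of $j$ before $I$ begins.

\begin{lemma}[Squared regrets]\label{lem:energy}
Let $I\subseteq H$ be dyadic and let $j$ be unbeaten on $I$. Given the history just after pool $I$ is created, with probability at least $1-2\lambda e^{-\lambda}$,
\begin{equation}\label{eq:energy}
\sum_\theta G_I(\theta)_+^2\le \frac{C_0\lambda^6K^2|I|}{\min\{\rho_H,\rho_I\}}.
\end{equation}
The sum is over the tokens of $H$, and $C_0\ge1$ is a universal constant.
\end{lemma}

For $I=H$, \eqref{eq:energy} and Cauchy--Schwarz over the $M$ tokens give the static bound
\begin{equation}\label{eq:static}
R_H(H)\le C\lambda^{7/2}\sqrt{K|H|/\rho_H}.
\end{equation}
The three lemmas are proved in Appendix~\ref{app:base}.

\section{\alg{} and Dynamic Regret}\label{sec:dynamic}

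By Lemma~\ref{lem:persist}, a failure is evidence that a phase has ended. Algorithm~\ref{alg:main} doubles the block length until it sees such evidence.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T$, $\delta$. Set $n=1$.
\WHILE{fewer than $T$ rounds have been played}
\STATE Run $\base(n)$ from the next round. On success set $n\leftarrow2n$. On failure set $n\leftarrow1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Dynamic Regret Analysis of \alg{} under $S$ Unknown Phases}

\begin{theorem}[Dynamic regret of \alg]\label{thm:main}
For every preference sequence, every $S$ and every benchmark $j^T$ with $S$ phases, with probability at least $1-\delta$,
\[
\DR_T(j^T)\le C\sqrt{SKT}\,\ln^5\frac{KT}{\delta}.
\]
\end{theorem}

The difficulty is that a new winner may beat only a few arms of a pool. Discovering this is expensive, and brings the pool only slightly closer to retirement. The next lemma shows that the expense is proportional to the \emph{square root} of the number of tokens removed.

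\begin{lemma}[Charging regret to removed tokens]\label{lem:charge}
Let $I\subsetneq H$ be dyadic and let $j$ be unbeaten on $I$. Let $D_I$ be the number of tokens of $H$ whose lifetime in $I$ is nonempty and misses the last round of $I$. Let $d_I$ be the expectation of $D_I$ given the history just before pool $I$ is created. Whenever \eqref{eq:energy} holds,
\[
R_I(H)\le C\lambda^{7/2}\sqrt{K|I|/\rho_H}+C\lambda^3\sqrt{n(d_I+D_I)}.
\]
\end{lemma}

Indeed, if $k$ tokens would have large regret by staying throughout $I$, then a sufficiently small $U_I$ forces half of them out, by \eqref{eq:energy}. A small $d_I$ thus rules out such tokens. Since a pool has $\tO(K)$ tokens in total, the last term sums to $\tO(\sqrt{sKn})$ over $s$ disjoint intervals. Adding up the pools with their weights gives the regret of a block.

Let $m_t$ be the mean of $r_t$ over a uniformly drawn label. It depends only on the pools and their weights; see \eqref{eq:mean}.

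\begin{lemma}[Regret of a block]\label{lem:block}
Suppose the $n$ rounds of a block $B$ meet $s+1$ phases. Given the history before the block, with probability at least $1-8T\lambda^2e^{-\lambda}$, the rounds played in the block satisfy
\[
\sum_t m_t\le C\lambda^{9/2}\sqrt{(s+1)Kn}.
\]
\end{lemma}

Appendix~\ref{app:dynamic} proves both lemmas and derives Theorem~\ref{thm:main} by summing over blocks.

\begin{remark}
Taking $\delta=1/T$ gives expected regret $O(\sqrt{SKT}\ln^5(KT))$.
\end{remark}

\begin{remark}\label{rem:scope}
Theorem 4.1 of \cite{SG22} allows every benchmark with $S$ constant pieces. Theorem~\ref{thm:main} removes the knowledge of $S$ for those whose pieces satisfy \eqref{eq:unbeaten}. These include the benchmarks in the lower bound of \cite{SG22} and in Table~\ref{tab}. A benchmark that is itself heavily beaten may have many more phases than switches, and for such a benchmark we claim no improvement.
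\end{remark}

\subsection{Dynamic Regret Analysis of \alg{} under Condorcet Winner Switches}\label{sec:cw}

Fix a sequence $a^*=(a_1^*,\dots,a_T^*)$ of Condorcet winners. The \emph{shortfall} of arm $j$ in round $t$ is
\[
e_t(j)=\max_{b\in[K]}\big(A_t(a_t^*,b)-A_t(j,b)\big)\in[0,1].
\]
Let $S_\star$ be the least number of intervals into which $[T]$ can be split so that each interval $I$ has an arm $j$ with
\begin{equation}\label{eq:star}
\sum_{t\in J}e_t(j)\le2\sqrt{K|J|}\qquad\text{for every interval }J\subseteq I.
\end{equation}
Switches between nearly equivalent winners do not add to $S_\star$. We compare it with two earlier counts, and state the only property of each that we use.
\begin{itemize}
\item The $\Ssig$ \emph{significant phases} of \cite{BS23,SA23} partition $[T]$. Each has an arm $j$ with $\sum_{t\in J}A_t(a_t^*,j)\le\sqrt{K|J|}$ on all its subintervals $J$.
\item The $\Sapx$ \emph{approximate winner phases} of \cite{SA24} partition $[T]$. One that starts at round $\zeta$ has an arm $j$ with $e_t(j)\le(K^2/(t-\zeta))^{1/3}$ in all its rounds $t>\zeta$.
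\end{itemize}
SST and STI together say that each round has a total order with $a_t^*$ on top such that $a\succeq b\succeq c$ implies $\max\{A_t(a,b),A_t(b,c)\}\le A_t(a,c)\le A_t(a,b)+A_t(b,c)$.

\begin{theorem}[Condorcet regret of \alg]\label{thm:cw}
With probability at least $1-\delta$,
\[
\DR_T(a^*)\le C\sqrt{S_\star KT}\,\ln^5\frac{KT}{\delta}.
\]
Moreover:
\begin{enumerate}
\item[(1)] $S_\star\le\Sc$, so the regret is $\tO(\sqrt{\Sc KT})$;
\item[(2)] $S_\star\le CK^{1/3}\Sapx^{2/3}T^{1/3}$, so the regret is $\tO(\Sapx^{1/3}K^{2/3}T^{2/3})$;
\item[(3)] under SST and STI, $S_\star\le\Ssig$, so the regret is $\tO(\sqrt{\Ssig KT})$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:cw}, applies Theorem~\ref{thm:main} to the arms in \eqref{eq:star}.

\section{Lower Bound}\label{sec:lower}

Our rates cannot be improved by more than logarithmic factors, even if $S$ is known. This lower bound is due to Saha and Gupta \cite[Thm.~5.1]{SG22}. We state it with an explicit range of parameters, and include the standard argument in Appendix~\ref{app:lower}.

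\begin{proposition}\label{prop:lower}
Let $SK\le T$. For every algorithm there is a preference sequence with unique Condorcet winners and $\Sc\le S$ on which $\E[\DR_T(a^*)]\ge\sqrt{SKT}/50$.
\end{proposition}

\section{Discussions}

Not knowing how often the Condorcet winner changes costs only logarithmic factors. The optimal dependence on $K$ needs no transitivity, and the winner can be replaced by any arm that is not significantly beaten.

\paragraph{Future Works.}
Our bound has a fifth power of the logarithm, where the bounds in expectation of \cite{BS23,SA23} have a third power. We have not optimized logarithms or constants. Those papers also bound the regret phase by phase: \cite{BS23} proves $\tO(K\sum_i\sqrt{T_i})$ for phase lengths $T_i$, which can be smaller than $\sqrt{SKT}$ when there are more than $K$ phases of very unequal lengths. We do not know whether $\tO(\sum_i\sqrt{KT_i})$ is attainable without transitivity. It would also be interesting to replace unbeaten arms by unbeaten distributions over arms.

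\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Missing Details from the Analysis of \base{} (Section~\ref{sec:base})}\label{app:base}

We start with two elementary tools.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration, with conditional means $\mu_1,\dots,\mu_N$. Each of the inequalities
\[
\sum_k\mu_k\le2\sum_kX_k+2\lambda,\qquad \sum_kX_k\le2\sum_k\mu_k+\lambda
\]
holds with probability at least $1-e^{-\lambda}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Hence $\exp\sum_k(\mu_k/2-X_k)$ and $\exp\sum_k(X_k-2\mu_k)$ have mean at most one. Apply Markov's inequality.
\end{proof}

Sequences that end at a bounded stopping time are covered by padding with zeros.

Any interval $E\subseteq B$ is the disjoint union of its maximal dyadic subintervals, which we call its \emph{pieces}. There are at most two pieces of each length. So $E$ has at most $2\lambda$ pieces, and
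\begin{equation}\label{eq:pieces}
\sum_{I\text{ piece of }E}\sqrt{|I|}\le\frac{2\sqrt{|E|}}{1-2^{-1/2}}\le7\sqrt{|E|}.
\end{equation}
The second tool is a stopping-time decomposition of Calder\'on--Zygmund type.

\begin{lemma}\label{lem:cz}
Let $f_t\le1/2$ on an interval $E\subseteq B$, and let $\tau\ge1$. Call a dyadic interval $J\subseteq E$ \emph{heavy} if $\sum_{t\in J}f_t\ge\tau\sqrt{|J|}$. If $N$ heavy intervals miss the last round of $E$, then
\[
\sum_{t\in E}f_t\le\tau\sqrt{|E|}\,\big(8+\sqrt{2N}\big).
\]
\end{lemma}
\begin{proof}
The last round contributes at most $\tau\sqrt{|E|}$. Split the rest of $E$ into its pieces, and halve heavy intervals until none remains. This terminates because single rounds are not heavy. Each final interval $J$ contributes less than $\tau\sqrt{|J|}$. The pieces that were never halved contribute at most $7\tau\sqrt{|E|}$, by \eqref{eq:pieces}. The other final intervals are halves of heavy intervals, so there are at most $2N$ of them. They are disjoint, and contribute at most $\tau\sqrt{2N|E|}$ by Cauchy--Schwarz.
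\end{proof}

\subsection{Proof of Lemma~\ref{lem:tape}}

Fix an interval $J\subseteq[2T]$, a triple of levels, a slot $i$, arms $c,b$, and $\rho\in\{1,2^{-1},\dots,2^{-(\lambda-1)}\}$. Put $q=\rho/(K\lambda^3)$. Let $W$ be the sum of $o_t(c,b)-\frac12$ over the rounds $t\in J$ whose label has these levels, has slot $i$, and has $v\le\rho$.

Then $W$ is a sum of $|J|$ independent variables in $[-\frac12,\frac12]$. Its mean is $qA_J(c,b)$ and its variance is at most $q|J|/4$. If $q|J|\ge\lambda$, then $x=2\sqrt{\lambda q|J|}\le2q|J|$, and Bernstein's inequality gives
\[
\Pr\big(|W-qA_J(c,b)|>x\big)\le2\exp\Big(-\frac{x^2}{q|J|/2+2x/3}\Big)\le2e^{-\lambda}.
\]
Call the tape accurate if none of these deviations occurs. There are at most $4T^2\lambda^4K^3$ choices, which gives the stated probability.

When a test is closed, both its pools have been active throughout $J$. The counter $Z_i$ of an eligible slot therefore equals $W$, with $\rho=\min\{\rho_H,\rho_Q\}$.

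For (a) we may assume $q|J|\ge\lambda$. Since $qK\le1$,
\[
Z_i\le2q\sqrt{K|J|}+2\sqrt{\lambda q|J|}\le4\sqrt{\lambda q|J|}.
\]
For (b), the hypothesis and $A_J(c,b)\le|J|/2$ imply $q|J|\ge\lambda$. Then $Z_i\ge(7-2)\sqrt{\lambda q|J|}$. \qed

\subsection{Proof of Lemma~\ref{lem:persist}}

Let $j$ be unbeaten on $E$. A test $(H,Q,J)$ closed in a round of $E$ has $J\subseteq E$. By Lemma~\ref{lem:tape}(a), no slot of $H$ holding $j$ is defeated during $E$. So the number of such slots starts at $1$, never decreases, and grows by one whenever $j$ is written.

List the $N$ overwrites of $H$ during $E$. Let $z_k$ be the number of slots holding $j$ before the $k$th overwrite. Let $X_k=1/z_k$ if that overwrite writes $j$, and $X_k=0$ otherwise. Then
\[
\sum_kX_k\le\sum_{z=1}^K\frac1z\le\lambda.
\]
Resampling alone writes $j$ with probability $z_k/(2K)$, so the conditional mean of $X_k$ is at least $1/(2K)$. By Lemma~\ref{lem:mart}, $N/(2K)\le4\lambda$ with probability at least $1-e^{-\lambda}$. In that case $N\le8K\lambda$ and $H$ is not retired during $E$. \qed

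\subsection{Proof of Lemma~\ref{lem:energy}}

Put $\rho=\min\{\rho_H,\rho_I\}$ and $\tau=7\sqrt{\lambda^4K/\rho}$. Call a dyadic interval $J$ \emph{heavy for arm $b$} if $A_J(j,b)\ge\tau\sqrt{|J|}$. We will show that the tokens of $H$ survive only $O(K\lambda^2)$ heavy intervals in total.

A dyadic interval that ends inside $I$, before its last round, is contained in $I$. By Lemma~\ref{lem:tape}(a),
\begin{equation}\label{eq:safe}
\text{no slot of any pool that holds $j$ is defeated in a round of $I$ other than the last.}
\end{equation}

\paragraph{Step 1: one test per window.}
Fix a level. Go in order through the dyadic intervals $J\subseteq I$ of this level that miss the last round of $I$. Continue as long as, in the last round of $J$, the block is running and both pools $H$ and $I$ are active.

Let $z_J$ be the number of slots of $H$ holding $j$ at the start of $J$. If $z_J\ge1$, select the test $(H,H,J)$ and mark these $z_J$ slots. If $z_J=0$, select the test $(H,I,J)$ and mark the slot of pool $I$ that held $j$ initially. In both cases $y_J=\max\{1,z_J\}$ challenger slots are marked. By \eqref{eq:safe}, they hold $j$ and are not overwritten during $J$. In both cases the selected test has $q\ge\rho/(K\lambda^3)$.

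\paragraph{Step 2: heavy intervals make $j$ spread.}
Consider the moment just before the selected test is closed. Let $\mathcal B_J$ be the set of slots of $H$ that have not been overwritten since the first duel of $J$ and hold an arm for which $J$ is heavy. None of these slots holds $j$. The set $\mathcal B_J$ is determined by the history, and the shift has not yet been drawn.

Each slot of $\mathcal B_J$ is matched to a marked slot with probability $y_J/K$. It is then eligible, and it is defeated with winner $j$ by Lemma~\ref{lem:tape}(b). Let $Y_J$ count the slots of $\mathcal B_J$ that are matched to a marked slot and whose coin shows heads. The matching is a bijection, so
\[
0\le\frac{Y_J}{y_J}\le1,\qquad
\E\Big[\frac{Y_J}{y_J}\,\Big|\,\text{history}\Big]=\frac{|\mathcal B_J|}{2K}.
\]
Since $z_J+Y_J\le2y_J$, we have $Y_J/y_J\le\sum_{z=z_J+1}^{z_J+Y_J}2/z$. By \eqref{eq:safe}, at least $z_J+Y_J$ slots of $H$ hold $j$ when the next interval of this level starts. The ranges of $z$ for different $J$ are therefore disjoint subsets of $[K]$, and
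\[
\sum_J\frac{Y_J}{y_J}\le\sum_{z=1}^K\frac2z\le2\lambda.
\]
Lemma~\ref{lem:mart} gives $\sum_J|\mathcal B_J|\le12K\lambda$ with probability at least $1-e^{-\lambda}$.

\paragraph{Step 3: from heavy intervals to regret.}
With probability at least $1-(\lambda+1)e^{-\lambda}$, the last bound holds at every level and pool $I$ is never retired. The second part is Lemma~\ref{lem:persist}. Work on this event.

For a token $\theta$, let $N_\theta$ count the dyadic $J\subseteq E_\theta$ that are heavy for $b_\theta$ and miss the last round of $E_\theta$. Each such $J$ is visited in Step 1. The slot of $\theta$ belongs to $\mathcal B_J$, because $\theta$ is in place at the first duel of $J$ and still in place in the round after $J$. Hence $\sum_\theta N_\theta\le12K\lambda^2$.

Lemma~\ref{lem:cz} with $f_t=A_t(j,b_\theta)$ gives $G_I(\theta)_+^2\le\tau^2|I|(128+4N_\theta)$. Therefore
\[
\sum_\theta G_I(\theta)_+^2\le\frac{49\lambda^4K|I|}{\rho}\,\big(128M+48K\lambda^2\big)\le\frac{C_0\lambda^6K^2|I|}{\rho}.
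\]
This proves the lemma. \qed

\section{Missing Details from the Dynamic Regret Analysis (Section~\ref{sec:dynamic})}\label{app:dynamic}

\subsection{Proof of Lemma~\ref{lem:charge}}

If the block has stopped or $H$ has been retired before $I$, then $R_I(H)=D_I=d_I=0$. Otherwise, condition on the history just before pool $I$ is created. This fixes $\rho_H$ and the $K$ \emph{initial} tokens, those in place in $H$ at the start of $I$. It does not fix $U=U_I$. Write $D=D_I$, $d=d_I$, $\varepsilon=2\lambda e^{-\lambda}$, and
\[
\alpha^2=C_0\lambda^6K^2|I|/\rho_H,\qquad\beta^2=C_0\lambda^6K^2n.
\]
By \eqref{eq:weight}, $|I|/\rho_I=\max\{|I|,nU^2\}$. So \eqref{eq:energy} implies
\begin{equation}\label{eq:ab}
\sum_\theta G_I(\theta)_+^2\le\alpha^2+\beta^2U^2,
\end{equation}
and \eqref{eq:ab} fails with probability at most $\varepsilon$. The choice of $\lambda$ gives $2\varepsilon\sqrt T\le1$. Hence $\varepsilon<1/2$ and $2\varepsilon\beta\le\alpha$.

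Number the initial tokens $\theta_1,\dots,\theta_K$ so that $F_k=A_I(j,b_{\theta_k})$ is nonincreasing in $k$. The preferences are oblivious, so the numbers $F_k$ are fixed under our conditioning.

\paragraph{Initial tokens of rank $k>4d$.}
Put $u=4d/k+2\varepsilon$. We have $\Pr(U\le u)>u/2$ if $u<1$, and $\Pr(U\le u)=1$ otherwise. In both cases $\Pr(U\le u)>2d/k+\varepsilon$. Markov's inequality gives $\Pr(D\ge k/2)\le2d/k$. So there is an outcome in which $U\le u$, $D<k/2$ and \eqref{eq:ab} all hold.

In that outcome, more than $k/2$ of the tokens $\theta_1,\dots,\theta_k$ have lifetime $I$, and each of these has regret at least $F_k$. Thus $\frac k2(F_k)_+^2\le\alpha^2+\beta^2u^2$, and
\begin{equation}\label{eq:Fk}
F_k\le\sqrt{\frac2k}\,(\alpha+\beta u)\le\sqrt{\frac2k}\Big(2\alpha+\frac{4\beta d}{k}\Big).
\end{equation}
Both sides of \eqref{eq:Fk} are fixed numbers, so it holds in every outcome.

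The lifetime $E$ of $\theta_k$ is an initial segment of $I$, so $I\setminus E$ is an interval. Since $j$ is unbeaten,
\[
G_I(\theta_k)=F_k+A_{I\setminus E}(b_{\theta_k},j)\le F_k+2\sqrt{K|I|}.
\]
We sum this using $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, the bound $\sum_{k>x}k^{-3/2}\le3/\sqrt x$ for $x>0$, and $K\sqrt{|I|}\le\alpha$. The result is
\[
\sum_{4d<k\le K}G_I(\theta_k)\le C\alpha\sqrt K+C\beta\sqrt d.
\]

\paragraph{The remaining tokens.}
A token that is not initial and has nonempty lifetime replaced a token counted by $D$. Distinct tokens replace distinct tokens. So at most $4d+D$ tokens remain to be counted. When \eqref{eq:ab} holds, Cauchy--Schwarz and $U\le1$ bound their total regret by $\sqrt{4d+D}\,(\alpha+\beta)$.

Since $d,D\le M=10K\lambda$, the two parts add up to
\[
K\,R_I(H)\le C\alpha\sqrt{K\lambda}+C\beta\sqrt{d+D}.
\]
Dividing by $K$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

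For a pool $H$, let $L_H$ be the interval of rounds that are played in the block while $H$ is active. For $t\in L_H$, let $g_t(H)=\frac1K\sum_iA_t(j_t,x_H(i))$, evaluated at the time of the duel.

In Algorithm~\ref{alg:base}, both $i$ and $i+\sigma$ are uniform given the rest of the label. So each of the two arms comes from a uniform slot of an active pool $H\ne B$ with probability $\rho_H/\lambda$, and otherwise from a uniform slot of $B$. Whatever the shifts are,
\begin{equation}\label{eq:mean}
m_t=g_t(B)+\sum_{H:\,t\in L_H}\frac{\rho_H}{\lambda}\big(g_t(H)-g_t(B)\big).
\end{equation}
Let $s_H+1$ be the number of phases that meet the interval $H$. These numbers are fixed once the block is given. At each level they satisfy $\sum_Hs_H\le s$.

\paragraph{Step 1: one pool.}
We show that, outside an event of probability $(4T\lambda^2+2T)e^{-\lambda}$, every pool satisfies
\begin{equation}\label{eq:pool}
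\sum_{t\in L_H}g_t(H)\le C\lambda^{7/2}\sqrt{K(s_H+1)|H|/\rho_H}+C\lambda^{9/2}\sqrt{Kns_H}.
\end{equation}
Intersect $H$ with each phase and split each intersection into its pieces. On each piece $I$ the benchmark is a single unbeaten arm. There are at most $2T\lambda$ pairs $(H,I)$. By Lemma~\ref{lem:energy}, \eqref{eq:energy} holds for all those that are reached, except with probability $4T\lambda^2e^{-\lambda}$.

If $s_H=0$, the only piece is $H$, and \eqref{eq:pool} is \eqref{eq:static}.

If $s_H\ge1$, there are at most $4\lambda s_H$ pieces, all proper subsets of $H$. By \eqref{eq:pieces} and Cauchy--Schwarz, $\sum_I\sqrt{|I|}\le7\sqrt{(s_H+1)|H|}$. A token is counted by $D_I$ for at most one piece, so $\sum_ID_I\le M$. Each $D_I$ is determined before the next piece begins. Lemma~\ref{lem:mart} applied to $D_I/M$ gives $\sum_Id_I\le M(2+2\lambda)$, except with probability $e^{-\lambda}$ for each of the at most $2T$ pools. Therefore
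\[
\sum_I\sqrt{d_I+D_I}\le\sqrt{4\lambda s_H\,M(3+2\lambda)}\le C\lambda^{3/2}\sqrt{Ks_H}.
\]
Summing Lemma~\ref{lem:charge} over the pieces gives \eqref{eq:pool}.

\paragraph{Step 2: the subtracted term.}
A token of $B$ occupies an interval of $L_H$, which meets at most $s_H+1$ phases. By \eqref{eq:unbeaten} and Cauchy--Schwarz, its regret over this interval is at least $-2\sqrt{K(s_H+1)|H|}$. Pool $B$ has at most $10K\lambda$ tokens, so
\[
-\sum_{t\in L_H}g_t(B)\le20\lambda\sqrt{K(s_H+1)|H|}.
\]
This is absorbed by the first term of \eqref{eq:pool}. Now sum \eqref{eq:mean} over the rounds played, and use $\rho_B=1$:
\begin{equation}\label{eq:sum}
\begin{aligned}
\sum_tm_t\le{}&C\lambda^{9/2}\sqrt{(s+1)Kn}
+C\lambda^{5/2}\sqrt K\sum_H\Big(\sqrt{\rho_H|H|}+\sqrt{s_H|H|}\Big)\\
&+C\lambda^{7/2}\sqrt{Kn}\sum_H\rho_H\sqrt{s_H}.
\end{aligned}
\end{equation}

\paragraph{Step 3: the weights.}
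Cauchy--Schwarz at each level gives $\sum_H\sqrt{s_H|H|}\le\lambda\sqrt{sn}$.

Fix a level and put $p=|H|/n$, so that the level has $1/p$ intervals. From \eqref{eq:weight},
\begin{align*}
\E\sqrt{\rho_Hp}&\le p\,\E\min\{n,1/U_H\}=p\big(1+\tfrac12\log_2n\big)\le p\lambda,\\
\E\rho_H&\le\sum_{m:\,2^m\le p^{-1/2}}p\,2^{m-1}+\Pr(U_H<\sqrt p)\le2\sqrt p.
\end{align*}
Also $\sum_H\sqrt{s_H}\le\sqrt{s/p}$ at this level.

Over all levels, the variables $\sqrt{\rho_H|H|/n}\in[0,1]$ therefore have total mean at most $\lambda^2$. If $s\ge1$, the variables $\rho_H\sqrt{s_H/s}\in[0,1]$ have total mean at most $2\lambda$. Apply Lemma~\ref{lem:mart} to each family, in the order in which the pools are created. Except with probability $2e^{-\lambda}$,
\[
\sum_H\sqrt{\rho_H|H|}\le3\lambda^2\sqrt n,\qquad\sum_H\rho_H\sqrt{s_H}\le5\lambda\sqrt s.
\]
The second bound is trivial if $s=0$. Substituting in \eqref{eq:sum} gives the lemma. The total error probability is at most $(4T\lambda^2+2T+2)e^{-\lambda}\le8T\lambda^2e^{-\lambda}$. \qed

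\subsection{Proof of Theorem~\ref{thm:main}}

Let the $k$th block have length $n_k$ and meet $s_k+1$ phases. Both numbers refer to the full block, even if it stops early.

\paragraph{The schedule.}
A block of length $n>1$ directly follows successful blocks of lengths $1,2,\dots,n/2$. This has three consequences.

First, the block starts no earlier than round $n$. So $n\le T$, at most $\lambda$ lengths occur, and all blocks lie in $[2T]$.

Second, $\sum_kn_k\le3T$. Indeed, there are at most $T$ blocks of length $1$. Every other block is twice as long as its successful predecessor, and these predecessors are disjoint subsets of $[T]$.

Third, two blocks of the same length $n$ start at least $n/2$ rounds apart. So each round lies in at most $2\lambda$ blocks, and $\sum_ks_k\le2\lambda S$.

\paragraph{The mean regret.}
Fix an accurate tape. Apply Lemma~\ref{lem:block} to every block $B$. Also apply Lemma~\ref{lem:persist} with $H=B$ and with $E$ the part of $B$ in the phase where $B$ starts. There are at most $T$ blocks, so all these conclusions hold except with probability $9T^2\lambda^2e^{-\lambda}$.

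On this event, each failed block has played rounds in two different phases. Different blocks play disjoint intervals of rounds, so at most $S-1$ blocks fail. There are then at most $S$ runs of doubling, hence at most $\lambda S$ blocks, and $\sum_k(s_k+1)\le3\lambda S$. By Cauchy--Schwarz,
\[
\sum_{t=1}^Tm_t\le C\lambda^{9/2}\sqrt K\sum_k\sqrt{(s_k+1)n_k}\le C\lambda^5\sqrt{SKT}.
\]

\paragraph{The realized regret.}
Now drop the conditioning on the tape, and use the natural filtration of the interaction. The label of round $t$ is independent of everything drawn before it. So $r_t-m_t$ is a martingale difference sequence, with $r_t\in[-\frac12,\frac12]$. By the Azuma--Hoeffding inequality, $\sum_{t\le T}(r_t-m_t)\le\sqrt{\lambda T}$ except with probability $e^{-\lambda}$.

Together with Lemma~\ref{lem:tape}, the total error probability is at most $18\lambda^4K^3T^2e^{-\lambda}$. Since $\lambda\ge28$, we have $\lambda^4\le e^{\lambda/2}$. The error probability is thus at most $18K^3T^2(\delta/(KT))^{10}\le\delta$. \qed

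\subsection{Proof of Theorem~\ref{thm:cw}}\label{app:cw}

For all arms $j$ and $b$,
\[
A_t(b,j)=-A_t(j,b)\le e_t(j)-A_t(a_t^*,b)\le e_t(j).
\]
So an arm that satisfies \eqref{eq:star} is unbeaten on $I$, and these arms form a benchmark $j^T$ with $S_\star$ phases. By the definition of $e_t$, \eqref{eq:star} and Cauchy--Schwarz,
\[
\DR_T(a^*)\le\DR_T(j^T)+\sum_{t=1}^Te_t(j_t)\le\DR_T(j^T)+2\sqrt{S_\star KT}.
\]
Theorem~\ref{thm:main} now gives the regret bound. It remains to compare the counts.

(1) This follows from $e_t(a_t^*)=0$.

(2) Take an approximate winner phase of length $m$, with first round $\zeta$ and arm $j$. A single round always satisfies \eqref{eq:star}, so let $\zeta$ be an interval by itself. For $r\ge0$ with $2^r<m$, the rounds of the phase with $2^r\le t-\zeta<2^{r+1}$ have $e_t(j)\le\eta:=(K^22^{-r})^{1/3}$. Cut them into intervals of length $\max\{1,\lfloor K/\eta^2\rfloor\}$, the last possibly shorter. Each satisfies \eqref{eq:star}, and their number is at most
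\[
1+2^{r+1}\eta^2/K=1+2(K2^r)^{1/3}.
\]
Summing over $r$ gives at most $C(Km)^{1/3}$ intervals for the phase. Summing over the $\Sapx$ phases and using concavity gives the claim.

(3) It suffices to show $e_t(j)\le2A_t(a_t^*,j)$. If $j\succeq b$, STI gives $A_t(a_t^*,b)-A_t(j,b)\le A_t(a_t^*,j)$. If $b\succeq j$, SST bounds each of $A_t(a_t^*,b)$ and $A_t(b,j)$ by $A_t(a_t^*,j)$. \qed

\section{Missing Details from the Lower Bound (Section~\ref{sec:lower})}\label{app:lower}

We prove Proposition~\ref{prop:lower} by the change of measure used in \cite{Auer02,SG22}. Let $m=\lfloor T/S\rfloor\ge K$ and $\epsilon=\frac18\sqrt{K/m}$. In each of $S$ consecutive intervals of length $m$, draw a winner $a$ uniformly and independently. Let $A_t(a,b)=\epsilon$ for $b\ne a$, and let all pairs not involving $a$ tie. Leftover rounds keep the last matrix and add nonnegative regret.

Fix an interval and condition on the past. Let $N_a$ count how many of the $2m$ arms played in the interval equal $a$. When $a$ is the winner, the regret of the interval is $\epsilon m(1-N_a/(2m))$.

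Let $\E_a$ refer to winner $a$, and $\E_0$ to the matrix in which all pairs tie. Since $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12\pm\epsilon))\le4\epsilon^2$, the chain rule bounds the divergence between the two laws by $4\epsilon^2\E_0N_a$. Pinsker's inequality gives
\[
\frac{\E_aN_a}{2m}\le\frac{\E_0N_a}{2m}+\epsilon\sqrt{2\E_0N_a}.
\]
As $\sum_aN_a=2m$, the average of the right side over $a$ is at most $1/K+2\epsilon\sqrt{m/K}\le3/4$.

Each interval thus has expected regret at least $\epsilon m/4=\sqrt{Km}/32$. Since $m\ge T/(2S)$, the total is at least $\sqrt{SKT}/50$. Some choice of the winners attains this average. \qed

\end{document}
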